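\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\post}{\mathbb{Q}}
\newcommand{\prior}{\mathbb{P}_H}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Av}{\mathcal{Q}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\emp}{\hat{\mathcal{R}}}
\newcommand{\KL}[2]{D_{\operatorname{KL}}(#1\,\|\,#2)}

\title{Symmetries in PAC-Bayesian Learning: A Short Proof}
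\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging a predictor over a symmetry of the data is a standard way to improve it. Beck and Ochs justified this practice for non-compact groups and non-invariant input distributions: averaging does not increase the risk, allows all risks to be evaluated on orbit representatives, and tightens McAllester's PAC-Bayes bound. We give a short proof of their full theorem. All three claims about risks follow from a single Rao--Blackwell inequality that couples each observation with its representative. The bound and the decrease of its complexity term both follow from $\log t\le t-1$, together with Hoeffding's lemma for the bound. No PAC-Bayes theorem or decomposition of the KL divergence is imported.
\end{abstract}

\section{Introduction}

In many learning problems, a transformation of the input changes the label in a known way, and one expects a predictor to benefit from respecting this rule. For compact groups and invariant data, the benefit is explained by averaging with respect to the Haar measure. \citet[Theorem~4.3]{beck2026} removed both restrictions by averaging with respect to the distribution that the data induce on each orbit.

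Their proof, however, treats the conclusions one at a time. It (i) disintegrates and reassembles the risk, (ii) shows that averaged hypotheses are equivariant, (iii) computes the distribution function of the loss of an equivariant hypothesis by a further disintegration, and (iv) imports McAllester's theorem and a decomposition of the KL divergence.

In this work, we compare the losses as random variables, before taking expectations or distributions. The input, the label and the averaged prediction are obtained from their representatives by \emph{the same} group element, which an invariant loss ignores. This reduces (i)--(iii) to the single line \eqref{eq:key}. A direct argument then replaces both imports in (iv). The resulting proof, in Appendix~\ref{sec:proof}, takes about one page.

\subsection{Related Work}

The bound considered here goes back to \citet{mcallester2003}, and a short proof of it appears in \citet[Appendix~B]{audibert2010}. We derive it by the standard method of a change of measure and a finite grid of exponents, see \citet{catoni2007} and \citet[Section~2.1.4]{alquier2024}.

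For invariant data, \citet{chen2020} interpreted orbit averaging as Rao--Blackwellization. \citet{lyle2020} showed in this setting that averaging does not increase convex risks or KL divergences, and \citet{elesedy2021} quantified the gain for the squared loss. \citet{elesedy2022} reduced equivariant learning under compact groups to learning on orbit representatives. Moving an input and its label by the group element that sends the input to its representative is a device we take from \citet{bloemreddy2020}. It was developed further by \citet{chiu2024}, who characterize equivariant conditional distributions through conditional independence, also for non-compact groups. More recently, \citet{zhou2026} compared several other ways to symmetrize a trained model under such groups.

The closest work is \citet{beck2026}, which contains the theorem, the averaging operator and the only earlier proof known to us. Jensen's inequality is also the reason for the risk reduction in their argument. Our contribution is a shorter and self-contained route to the same conclusions.

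\subsection{Preliminaries and Notations}

The input space $\cX$ is standard Borel, and $\cG$ is a topological group with identity $e$ that is standard Borel as well. The output space $\cY\subset\R$ is an interval, as is needed to speak of convex losses. We fix a class $\cH$ of measurable maps $\cX\to\cY$ and a measurable loss $\ell\colon\cY\times\cY\to[0,\infty)$. For a random pair $(X,Y)$ and a sample $s=(x_i,y_i)_{i=1}^n$, the true and empirical risks are
\[
\risk(f):=\E[\ell(f(X),Y)],\qquad
\emp(f,s):=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i).
\]
We write $\mu[F]:=\int F\,d\mu$, and $\alpha_*\mu$ for the image of $\mu$ under $\alpha$, so that $\alpha_*\mu[F]=\mu[F\circ\alpha]$. The KL divergence $\KL{\mu}{\nu}$ equals $\mu[\log\frac{d\mu}{d\nu}]$ if $\mu\ll\nu$, and $\infty$ otherwise.

Besides Jensen's and Markov's inequalities, the proof uses two textbook facts.
\begin{itemize}
\item \emph{Fubini's theorem for kernels} \citep[Chapters~1 and~6]{kallenberg2002}. If $\kappa$ is a probability kernel and $F\ge0$ is jointly measurable, then $u\mapsto\int F(u,v)\,\kappa(u,dv)$ is measurable. If $\kappa(U,\cdot)$ is the conditional law of $V$ given $U$, then the value of this function at $U$ is a version of $\E[F(U,V)\mid U]$.
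\item \emph{Hoeffding's lemma} \citep{hoeffding1963}. If $\bar L$ is the average of $n$ i.i.d.\ random variables in $[0,1]$ with mean $m$, then $\E[e^{\lambda(m-\bar L)}]\le e^{\lambda^2/(8n)}$ for all $\lambda\in\R$.
\end{itemize}
Our only lemma is the classical change of measure inequality, the easy half of the Donsker--Varadhan formula.

\begin{lemma}\label{lem:change}
Let $\mu,\nu$ be probability measures with $\KL{\mu}{\nu}<\infty$, and let $w\ge0$ be measurable with $\nu[w]\le1$. Then $\mu[\log w]\le\KL{\mu}{\nu}$.
\end{lemma}

\begin{proof}
Let $p=d\mu/d\nu$. Since $\log t\le t-1$, we have $\log w\le\log p+w/p-1$ $\mu$-almost everywhere. Integrate, and use $\mu[w/p]\le\nu[w]\le1$.
\end{proof}

\section{Problem Setup}

We work in the setting of \citet{beck2026}. The group $\cG$ acts on $\cX$ and on $\cY$, and both actions are written with a dot. Symmetry is required of the mechanism that produces the labels, while the law of $X$ is arbitrary.

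\begin{assumption}\label{ass:data}
We have $Y=f^*(X,\Xi)$, where the noise $\Xi$ is a random element independent of $X$, and $f^*$ is measurable with $f^*(g\cdot x,\xi)=g\cdot f^*(x,\xi)$ for all $g$, $x$ and $\xi$.
\end{assumption}

\section{Symmetry in Hypothesis Class}

To symmetrize a hypothesis, one describes each input by its orbit and its position in that orbit.

\begin{assumption}\label{ass:action}
Both actions are jointly measurable, and the action on $\cX$ is free.
\end{assumption}

The construction of \citet{beck2026} starts from a Borel set $\cX_\varphi$ that meets each orbit exactly once. The map $(g,z)\mapsto g\cdot z$ from $\cG\times\cX_\varphi$ to $\cX$ is a measurable bijection of standard Borel spaces, so its inverse $(\pi_\cG,\pi)$ is measurable \citep[Corollary~15.2]{kechris1995}. Thus
\begin{equation}\label{eq:coord}
x=\pi_\cG(x)\cdot\pi(x)\quad\text{for }x\in\cX,
\qquad
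\pi_\cG(z)=e,\ \ \pi(z)=z\quad\text{for }z\in\cX_\varphi .
\end{equation}
Put $G:=\pi_\cG(X)$ and $X_\varphi:=\pi(X)$, and let the probability kernel $\kappa$ be a version of the conditional law of $G$ given $X_\varphi$.

\begin{definition}[\citealp{beck2026}]
The averaging operator is given by
\begin{equation}\label{eq:average}
\Av f(x):=\pi_\cG(x)\cdot\int_\cG g^{-1}\cdot f(g\cdot\pi(x))\,\kappa(\pi(x),dg).
\end{equation}
Its image $\Av(\cH)$ carries the evaluation $\sigma$-algebra, generated by the maps $h\mapsto h(x)$.
\end{definition}

\begin{remark}\label{rem:meas}
The theorem presupposes that its terms are defined, and we make explicit the conventions that are implicit in \citet{beck2026}. The integral in \eqref{eq:average} converges absolutely for $f\in\cH$. The risk $\risk$ is measurable on $\Av(\cH)$, where the theorem integrates it. Finally, $(f,x)\mapsto f(x)$ is jointly measurable on $\cH\times\cX$. Even McAllester's original bound needs a condition of this last kind (Example~\ref{ex:meas}).

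Fubini's theorem for kernels, applied to the positive and negative parts of the integrand in \eqref{eq:average}, now shows that $(f,x)\mapsto\Av f(x)$ is jointly measurable. Fixing $f$ or $x$, we see that each $\Av f$ and the map $\Av$ itself are measurable. Everything below also holds for any finer $\sigma$-algebra on $\Av(\cH)$ that keeps $\Av$ measurable.
\end{remark}

\section{Symmetry on Data}

The last assumption ties the loss to the symmetry.

\begin{assumption}\label{ass:loss}
The loss is convex in its first argument, and $\ell(g\cdot a,g\cdot y)=\ell(a,y)$ for all $g\in\cG$ and $a,y\in\cY$.
\end{assumption}

Let $Y_\varphi:=f^*(X_\varphi,\Xi)$ and $\risk_\varphi(f):=\E[\ell(f(X_\varphi),Y_\varphi)]$. The samples $S$ and $S_\varphi$ consist of $n$ i.i.d.\ copies of $(X,Y)$ and of $(X_\varphi,Y_\varphi)$, respectively. The following is Theorem~4.3 of \citet{beck2026}, including the comparison \eqref{eq:kl} that makes the bound tighter than McAllester's.

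\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:data}, \ref{ass:action} and~\ref{ass:loss}, all distributions $\post$ and $\prior$ on $\cH$ satisfy
\begin{align}
\Av_*\post[\risk]&\le\post[\risk],\label{eq:risk}\\
\Av_*\post[\risk]&=\Av_*\post[\risk_\varphi],\label{eq:repr}\\
\Av_*\post[\emp(\cdot,S)]&\stackrel{d}{=}\Av_*\post[\emp(\cdot,S_\varphi)],\label{eq:emp}\\
\KL{\Av_*\post}{\Av_*\prior}&\le\KL{\post}{\prior}.\label{eq:kl}
\end{align}
If moreover $\ell\le1$, then for every fixed prior $\prior$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S_\varphi$, simultaneously for all $\post$,
\begin{equation}\label{eq:bound}
\Av_*\post[\risk]\le\Av_*\post[\emp(\cdot,S_\varphi)]
+\sqrt{\frac{\KL{\Av_*\post}{\Av_*\prior}+\log\frac1\delta+\log n+2}{2n-1}}\,.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:proof}.
\end{proof}

\begin{remark}
As in \citet[Remark~4.4]{beck2026}, the improvement over McAllester's bound is that neither the true risk nor the complexity term increases. For a fixed posterior, \eqref{eq:risk} and \eqref{eq:repr} show that the mean of the empirical term does not increase either. On an individual sample, the empirical term may increase (Example~\ref{ex:sample}).
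\end{remark}

\subsection{Discussion of the Proof}

The original argument passes through eight auxiliary statements, namely 3.4, 3.6, A.1--A.3, B.1, B.2 and B.4 of \citet{beck2026}, and quotes McAllester's theorem and the KL decomposition of \citet{lyle2020}. Here, the line \eqref{eq:key} replaces A.1--A.3 and B.2, and the one application of Fubini's theorem in Remark~\ref{rem:meas} replaces B.1 and B.4. The two quoted results, and with them 3.4 and 3.6, are replaced by two choices of $w$ in Lemma~\ref{lem:change}. A reader who grants the quoted results needs only Step~1 of Appendix~\ref{sec:proof}.

Comparing random variables also supplies a missing step. The original proof infers \eqref{eq:emp} from an equality in law for each single hypothesis. The law of a posterior average, however, depends on the joint law of the losses of all hypotheses. The equality in \eqref{eq:key} holds for all hypotheses at every outcome, so it can simply be integrated.

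Finally, we never use that $\Av f$ is equivariant, and freeness enters only through \eqref{eq:coord}. The theorem therefore holds, with the same proof, for any action with measurable maps $\pi_\cG$ and $\pi$ satisfying \eqref{eq:coord}, although $\Av f$ need not be equivariant in that case. An example is the non-free action of the coordinate permutations on $\R^d$, with sorted vectors as representatives.

\section{Conclusion}

The theorem of Beck and Ochs follows from one conditional Jensen inequality and a change of measure. The symmetry assumptions enter only through \eqref{eq:key}, which is a statement about a single observation. The same line can therefore be combined with other generalization bounds, including those that do not involve the KL divergence.

\begin{thebibliography}{99}

\bibitem[Alquier(2024)]{alquier2024}
P.~Alquier. User-friendly introduction to PAC-Bayes bounds. \emph{Foundations and Trends in Machine Learning}, 17(2), 2024. arXiv:2110.11216.

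\bibitem[Audibert(2010)]{audibert2010}
J.-Y. Audibert. PAC-Bayesian aggregation and multi-armed bandits. arXiv:1011.3396, 2010.

\bibitem[Beck and Ochs(2026)]{beck2026}
A.~Beck and P.~Ochs. Symmetries in PAC-Bayesian learning. In \emph{International Conference on Machine Learning}, 2026. arXiv:2510.17303.

\bibitem[Bloem-Reddy and Teh(2020)]{bloemreddy2020}
B.~Bloem-Reddy and Y.~W. Teh. Probabilistic symmetries and invariant neural networks. \emph{Journal of Machine Learning Research}, 21, 2020. arXiv:1901.06082.

\bibitem[Catoni(2007)]{catoni2007}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. Institute of Mathematical Statistics, 2007.

\bibitem[Chen et~al.(2020)]{chen2020}
S.~Chen, E.~Dobriban, and J.~H. Lee. A group-theoretic framework for data augmentation. \emph{Journal of Machine Learning Research}, 21, 2020. arXiv:1907.10905.

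\bibitem[Chiu et~al.(2024)]{chiu2024}
K.~Chiu, A.~Sharp, and B.~Bloem-Reddy. Randomization tests for conditional group symmetry. arXiv:2412.14391, 2024.

\bibitem[Elesedy(2022)]{elesedy2022}
B.~Elesedy. Group symmetry in PAC learning. In \emph{ICLR Workshop on Geometrical and Topological Representation Learning}, 2022.

\bibitem[Elesedy and Zaidi(2021)]{elesedy2021}
B.~Elesedy and S.~Zaidi. Provably strict generalisation benefit for equivariant models. In \emph{International Conference on Machine Learning}, pp.~2959--2969, 2021.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kallenberg(2002)]{kallenberg2002}
O.~Kallenberg. \emph{Foundations of Modern Probability}. Springer, 2nd edition, 2002.

\bibitem[Kechris(1995)]{kechris1995}
A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

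\bibitem[Lyle et~al.(2020)]{lyle2020}
C.~Lyle, M.~van~der Wilk, M.~Kwiatkowska, Y.~Gal, and B.~Bloem-Reddy. On the benefits of invariance in neural networks. arXiv:2005.00178, 2020.

\bibitem[McAllester(2003)]{mcallester2003}
D.~A. McAllester. PAC-Bayesian stochastic model selection. \emph{Machine Learning}, 51:5--21, 2003.

\bibitem[Rudin(1987)]{rudin1987}
W.~Rudin. \emph{Real and Complex Analysis}. McGraw-Hill, 3rd edition, 1987.

\bibitem[Zhou et~al.(2026)]{zhou2026}
W.~Zhou, V.~F. Foit, D.~W. Hogg, and S.~Villar. Enforcing symmetries on pre-trained ML models for physics. arXiv:2611.08992, 2026.

\end{thebibliography}

\newpage
\appendix

\section{Appendix: Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Write $\mu:=\Av_*\post$ and $\nu:=\Av_*\prior$.

\paragraph{Step 1: The risks.}
We claim that every $f\in\cH$ satisfies
\begin{equation}\label{eq:key}
\boxed{\ \ell(\Av f(X),Y)=\ell(\Av f(X_\varphi),Y_\varphi)\le\E\big[\ell(f(X),Y)\,\big|\,X_\varphi,\Xi\big]\ }
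\end{equation}
where the equality holds at every outcome and the inequality almost surely. By \eqref{eq:coord}, Assumption~\ref{ass:data} and \eqref{eq:average},
\[
X=G\cdot X_\varphi,\qquad Y=G\cdot Y_\varphi,\qquad \Av f(X)=G\cdot\Av f(X_\varphi),
\]
so the equality is the invariance of $\ell$. Next, Jensen's inequality in \eqref{eq:average}, followed by invariance, gives
\[
\ell(\Av f(X_\varphi),Y_\varphi)\le\int_\cG\ell\big(f(g\cdot X_\varphi),\,g\cdot Y_\varphi\big)\,\kappa(X_\varphi,dg).
\]
Since $\Xi$ is independent of $(G,X_\varphi)$, the law of $G$ given $(X_\varphi,\Xi)$ is still $\kappa(X_\varphi,\cdot)$. As $Y_\varphi$ is a function of $(X_\varphi,\Xi)$, the integral is the conditional expectation in \eqref{eq:key}. This proves the claim.

Taking expectations in \eqref{eq:key} gives $\risk(\Av f)=\risk_\varphi(\Av f)\le\risk(f)$, and integration with respect to $\post$ yields \eqref{eq:risk} and \eqref{eq:repr}. Now build $S$ and $S_\varphi$ from the same $n$ independent copies of $(X,\Xi)$. Then $\emp(\Av f,S)=\emp(\Av f,S_\varphi)$ for all $f$ at every outcome, so the two sides of \eqref{eq:emp} are the same random variable.

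\paragraph{Step 2: The divergence.}
We may assume $\KL{\post}{\prior}<\infty$. Then $\post\ll\prior$, and hence $\mu\ll\nu$. The function $w:=\frac{d\mu}{d\nu}\circ\Av$ satisfies $\prior[w]=1$ and $\post[\log w]=\KL{\mu}{\nu}$, so Lemma~\ref{lem:change}, applied to $\post$ and $\prior$, gives \eqref{eq:kl}.

\paragraph{Step 3: The bound.}
Let $\ell\le1$. For $h\in\Av(\cH)$ and $k=1,\dots,n$, put
\[
\Delta(h):=\risk(h)-\emp(h,S_\varphi),\qquad
w_k(h):=\frac{\delta}{n}\exp\Big(4k\Delta(h)-\frac{2k^2}{n}\Big).
\]
By Step~1, $\emp(h,S_\varphi)$ has mean $\risk(h)$, so Hoeffding's lemma with $\lambda=4k$ gives $\E[w_k(h)]\le\delta/n$. By Fubini's theorem, $\sum_k\nu[w_k]=\sum_k\prior[w_k\circ\Av]$ has mean at most $\delta$. By Markov's inequality, with probability at least $1-\delta$ we have $\nu[w_k]\le1$ for all $k$. This event does not depend on $\post$.

On this event, take any $\post$ and set $d:=\mu[\Delta]\le1$. If $d\le0$ or $\KL{\mu}{\nu}=\infty$, then \eqref{eq:bound} is trivial. Otherwise, $k:=\lceil nd\rceil$ lies in $\{1,\dots,n\}$, and Lemma~\ref{lem:change} with $w=w_k$ gives
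\[
\KL{\mu}{\nu}+\log\frac n\delta
\;\ge\;4kd-\frac{2k^2}{n}
\;=\;2nd^2-\frac2n(k-nd)^2
\;\ge\;(2n-1)d^2-2 .
\]
Solving for $d$ yields \eqref{eq:bound}. \qed

\section{Appendix: Two Examples on the Statement}

The examples below play no part in the proof. They show that our reading of the theorem gives nothing away. In both, $\cY=[0,1]$ with the trivial action, $Y=0$ and $\ell(a,y)=|a-y|$.

\begin{example}[Joint measurability]\label{ex:meas}
We adapt Sierpi\'nski's counterexample to Fubini's theorem \citep[see][Section~8.9]{rudin1987}. Let $\cG$ be trivial, so that \eqref{eq:bound} is McAllester's bound. Let $\cX=[0,1]\cup\{2\}$, with $X$ uniform on $[0,1]$. Under the continuum hypothesis, $[0,1]$ has a well-order $\prec$ in which each point has countably many predecessors. For $t,x\in[0,1]$, put $f_t(x):=\mathbf 1_{\{t\prec x\}}$ and $f_t(2):=t$.

Each $f_t$ equals $1$ outside a countable set, so it is measurable and $\risk(f_t)=1$. For fixed $x\in[0,1]$, the map $t\mapsto f_t(x)$ vanishes outside a countable set. Since $f_t(2)=t$, the evaluation $\sigma$-algebra makes $\cH=\{f_t\}$ a copy of $[0,1]$ with its Borel sets. If $\post=\prior$ is the Lebesgue measure, the empirical term and the divergence vanish, so \eqref{eq:bound} fails almost surely for large $n$. Hence the theorem cannot be proved from the usual axioms of set theory if $f(x)$ is only assumed measurable in $f$ and $x$ separately.
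\end{example}

\begin{example}[Individual samples]\label{ex:sample}
Let $\cG=\{\pm1\}$ act on $\cX=\{\pm1\}$ by multiplication, and let $X$ be uniform. Let $\post=\prior$ be the point mass at $f=\mathbf 1_{\{x=1\}}$. Then $\Av f\equiv\frac12$, and both divergences in \eqref{eq:kl} vanish. With probability $2^{-n}$ all inputs equal $-1$, and averaging raises the empirical risk from $0$ to $\frac12$. The right-hand side of \eqref{eq:bound} therefore need not lie below that of McAllester's bound on every sample. The same example has equality in \eqref{eq:risk} and \eqref{eq:kl}, so neither inequality is strict in general.
\end{example}

\end{document}
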